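# The Norms of Complex Chebyshev Polynomials on Regions with Corners and Outward Cusps

Claude

*Autonomous unpublished manuscript*

For a piecewise analytic Jordan curve with corners and without cusps, we show that the norm of the $n$th Chebyshev polynomial, divided by the $n$th power of the capacity, equals $1+n^{-1}\sum c(\lambda_j)+o(1/n)$. Each constant depends only on one angle. At each corner the rescaled polynomials converge to the unique solution of an extremal problem for entire functions. For convex corners we give an explicit upper bound for the constant, which is asymptotically sharp as the interior angle tends to zero. If outward cusps are present, the leading term is found in closed form.

Für stückweise analytische Jordankurven mit Ecken und ohne Spitzen wird das zweite Glied in der Asymptotik der Tschebyscheff-Normen bestimmt. Jede Ecke liefert einen Beitrag, der nur vom Winkel abhängt, und die umskalierten Polynome konvergieren dort gegen eine ganze Extremalfunktion. Für nach außen gerichtete Spitzen ergibt sich eine geschlossene Formel.

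## 1. INTRODUCTION

Let $B$ be the closed region bounded by a Jordan curve $\Gamma$, and let $\|\ \|$ be the maximum norm on $B$. The Chebyshev polynomial $T_n$ is the monic polynomial of degree $n$ with least norm. One always has

$$W_n=\|T_n\|/(\operatorname{cap}B)^n\ge 1,$$

and Faber [6] showed that $W_n\to1$ geometrically if $\Gamma$ is analytic. Opfer [10] used Kolmogorov's criterion to compute $T_n$, its norm and its extreme points on a square, a rectangle and circular sectors. Rubin [13] carried such computations to much higher degrees.

For regions with corners even the relation $W_n\to1$ is recent. It is due to Miña-Díaz, Rubin and Wennman [9], whose proof covers piecewise Dini-smooth curves and gives no rate. Starovoitov [14] found the scaling limit of the Faber polynomials at a corner, but these polynomials are not asymptotically minimal there. Analytic arcs are treated in [3], and scaling limits of $T_n$ at a hard edge in [2].

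We determine the leading term of $W_n-1$. If $\Gamma$ is piecewise analytic with exterior angles $\pi\lambda_j$, $0<\lambda_j<2$, then

$$W_n=1+\frac1n\sum_j c(\lambda_j)+o(1/n),\qquad c(\lambda)>0\ \text{ for }\lambda\ne1 \tag{1.1}$$

(Theorem 1). Like Bernstein's constant for the approximation of $|x|$ [1], the number $c(\lambda)$ is the value of an extremal problem for entire functions. By means of Kolmogorov's criterion we show that this problem has exactly one solution, and that this solution is the limit of $T_n$ at the corner (Theorem 2). For convex corners we prove

$$c(\lambda)\le\frac{\pi}{12\,|\sin(2\pi/\lambda)|},\qquad 1<\lambda<2, \tag{1.2}$$

and the ratio of the two sides tends to 1 as $\lambda\to2$ (Theorems 3 and 4). We have no closed formula for $c(\lambda)$ itself. If $\Gamma$ has outward cusps, then $W_n-1$ is asymptotic to an explicit multiple of $n^{-1/p}$, where $p$ is the largest order of a cusp (Theorem 5).

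Throughout, $\Gamma$ is analytic except at vertices $z_1,\dots,z_m$ with exterior angles $\pi\lambda_j$, $0<\lambda_j\le2$. If $\lambda_j<2$ we call $z_j$ a *corner*, and require both sides to be regular analytic arcs up to and including $z_j$. If $\lambda_j=2$ we call $z_j$ a *cusp*, and require the same of the images of the sides under $(z-z_j)^{1/2}$. This admits two tangent analytic arcs as well as the cusps of hypocycloids. Inward cusps are excluded.

Let $\Phi$ map the exterior of $B$ conformally onto the exterior of the unit disk, with $\Phi'(\infty)>0$. We put $\psi=\Phi^{-1}$, $\omega_j=\Phi(z_j)$ and $\psi_j(s)=\psi(\omega_je^s)-z_j$. By [11, Theorem 3.9] there are $a_j\neq0$ such that

$$\psi_j(s)\sim a_js^{\lambda_j},\qquad \psi_j'(s)\sim\lambda_ja_js^{\lambda_j-1}\qquad(s\to0) \tag{1.3}$$

in $\operatorname{Re}s\ge0$. Reflection in the sides (applied to $\psi_j^{1/2}$ at a cusp) extends $\psi_j$ and (1.3) to a small sector $|\arg s|<\pi/2+2\eta$. We take $\eta<\pi/8$, and $\lambda_j(\pi/2+2\eta)<\pi$ at corners. The derivative of $(\psi_j/a_j)^{1/\lambda_j}$ tends to 1, so this function is univalent in the sector for small $|s|$. At a corner the same is true of $\psi_j$.

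For a polynomial $Q_n$ of degree at most $n$ we write

$$\ell(Q_n)=\lim_{z\to\infty}\frac{Q_n(z)}{\Phi(z)^n},\qquad \zeta_j=\frac{n^{\lambda_j}(z-z_j)}{a_j},\qquad Q_n^{[j]}(\zeta_j)=\omega_j^{-n}Q_n(z).$$

Thus $W_n\le\|Q_n\|/|\ell(Q_n)|$, and $P_n=T_n/\|T_n\|$ has $\ell(P_n)=1/W_n$. Since $|Q_n|\le\|Q_n\|\,|\Phi|^n$ outside $B$, the $Q_n^{[j]}$ form a normal family in $\mathbb C$ whenever $\|Q_n\|$ is bounded. Convergence of holomorphic functions is meant locally uniformly, and $C$ denotes various positive constants.

## 2. AN EXTREMAL PROBLEM FOR ENTIRE FUNCTIONS

For $0<\lambda<2$ let $\Delta=\mathbb C\setminus\{w^\lambda:\operatorname{Re}w>0\}$. This is a closed sector of opening $\pi(2-\lambda)$. With an entire function $F$ we associate $S(w)=e^{-w}F(w^\lambda)$. The class $\mathcal F_\lambda$ consists of those $F$ for which

$$|F|\le1\text{ on }\Delta,\qquad |S(w)|\le1\text{ for }\operatorname{Re}w\ge0,\qquad 1-S(x)=O(1/x)\text{ as }x\to+\infty.$$

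For such $F$ the function $1-S$ has nonnegative real part, and Herglotz' representation takes the form

$$1-S(w)=\int\frac{d\nu(y)}{w-iy},\qquad d\nu=\frac1\pi\operatorname{Re}(1-S(iy))\,dy, \tag{2.1}$$

with a finite measure $\nu$. We define

$$b(F)=\nu(\mathbb R)=\lim_{x\to\infty}x(1-S(x)),\qquad c(\lambda)=\tfrac12\inf_{F\in\mathcal F_\lambda}b(F). \tag{2.2}$$

It will turn out that $\mathcal F_\lambda$ is not empty. The infimum is then attained, because $\mathcal F_\lambda$ is a normal family and $|1-S(x)|\le b(F)/x$. If $b(F)=0$, then $F(\zeta)=\exp(\zeta^{1/\lambda})$, and this function is entire and bounded on $\Delta$ only for $\lambda=1$. Hence $c(1)=0$, and $c(\lambda)>0$ otherwise.

On $\Gamma$ we consider the nonnegative measures

$$d\sigma_n=\frac n{2\pi}\operatorname{Re}(1-P_n/\Phi^n)\,|d\Phi|,\qquad \sigma_n(\Gamma)=n(1-1/W_n).$$

LEMMA 1. *Let $z_j$ be a corner. Assume that along a subsequence $\sigma_n(\Gamma)$ is bounded and $P_n^{[j]}\to G$. Then $G\in\mathcal F_{\lambda_j}$, and along this subsequence $\liminf\sigma_n(I)\ge b(G)/2$ for every neighborhood $I$ of $z_j$.*

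*Proof.* The first two conditions for $G$ follow from (1.3) and $\|P_n\|=1$. Outside $B$ we have

$$1-\frac{P_n(z)}{\Phi(z)^n}=\frac1n\int\frac{\Phi(z)+\Phi(t)}{\Phi(z)-\Phi(t)}\,d\sigma_n(t). \tag{2.3}$$

Taking $\Phi(z)=\omega_je^{x/n}$ gives $|1-S(x)|\le C/x$ in the limit. For the last assertion we substitute $\Phi=\omega_je^{iy/n}$ in $\sigma_n(I)$ and use Fatou's lemma and (2.1). ∎

## 3. CONSTRUCTION OF TRIAL POLYNOMIALS

We now pass from entire functions back to polynomials. As in [9] we use weighted Faber polynomials, and we evaluate them by moving a contour across $\Gamma$ (compare [8]). Their errors decay too slowly for our purpose. We correct them by polynomials in the spirit of Dzyadyk's kernels [5].

Fix $\lambda\in(0,2)$ and an integer $k$ with $q=\lambda(k+1)\ge3$. Whenever $w$ and $\zeta$ occur together, $\operatorname{Re}w\ge0$ and $\zeta=w^\lambda$. Let $L_r$ be the upward contour formed by the rays $\arg t=\pm(\pi/2+\eta)$, $|t|\ge r$, and the arc of $|t|=r$ which joins them through $t=r$. For $f$ holomorphic at infinity we define the entire function

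$$\mathcal Tf(\zeta)=\frac1{2\pi i}\int_{L_r}\frac{e^tf(t)\,d(t^\lambda)}{t^\lambda-\zeta}\qquad(r\text{ sufficiently large}).$$

If $f$ is holomorphic on and to the right of $L_r$, and $|w|\ge2r$, the residue theorem gives

$$\mathcal Tf(\zeta)=e^wf(w)-\sum_{l=1}^k\frac{\alpha_l(f)}{\zeta^l}+\frac{\zeta^{-k}}{2\pi i}\int_{L_r}\frac{e^tf(t)\,t^{\lambda k}\,d(t^\lambda)}{t^\lambda-\zeta}, \tag{3.1}$$

where $\alpha_l(f)=(2\pi i)^{-1}\int_{L_r}e^tf(t)t^{\lambda(l-1)}d(t^\lambda)$. Here $|t|^\lambda+|\zeta|\le C|t^\lambda-\zeta|$, so the last term is $O(|w|^{-q})$.

In particular $E=\mathcal T1$ is bounded on $\partial\Delta$. By Hankel's formula $E(\zeta)=\lambda\sum_l\zeta^l/\Gamma(1+\lambda l)$; this is the limit function of [14]. With $N=(k+1)^2$ and $R\ge1$ we put

$$g(\zeta)=\left(\frac{E(\zeta)-E(0)}{E'(0)\,\zeta}\right)^{k+1},\qquad \rho_R(\zeta)=\frac{1-g((NR)^{-\lambda}\zeta)}{\zeta}.$$

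For imaginary $w$ and $1\le l\le k$ the entire functions $\rho_R$ satisfy

$$|\rho_R^l|\le CR^{-\lambda l},\qquad |\rho_R^l-\zeta^{-l}|\le CR^{-\lambda l}(R/|w|)^q\quad\text{if }|w|\ge R. \tag{3.2}$$

A *symbol* is a function $A$ which is holomorphic on the union of $\operatorname{Re}w>0$ and a neighborhood of infinity, has continuous boundary values from the right on the imaginary axis, and satisfies $A(w)=1-b(A)/w+O(w^{-2})$ with real $b(A)$. A *model* is a pair $(A,F)$ consisting of a symbol and a finite sum

$$F=\mathcal TA+\sum_R\sum_{l=1}^k\gamma_{l,R}\,\rho_R^l,\qquad \sum_R\gamma_{l,R}=\alpha_l(A).$$

The models form a convex set. By (3.1) and (3.2), on the imaginary axis

$$F(\zeta)=e^wA(w)+O(|w|^{-3}). \tag{3.3}$$

We call a model *strict* if $|F((iy)^\lambda)|\le1-\varepsilon/(1+y^2)$ for some $\varepsilon>0$ and all real $y$.

Returning to $B$, we put

$$w_j=2n\,\frac{\Phi-\omega_j}{\Phi+\omega_j},\qquad d_j=1+n|\Phi-\omega_j|.$$

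On $\Gamma$ the variable $w_j$ is imaginary, and $d_j^{\lambda_j}$ is comparable to $1+|\zeta_j|$. By $\Gamma_j$ we denote the part of $\Gamma$ where $d_j$ is the smallest of $d_1,\dots,d_m$.

LEMMA 2. *Let $\Gamma$ have no cusps, let $(A_j,F_j)$ be a model for $\lambda_j$, $j=1,\dots,m$, and put $H_n=\Phi^n\prod_jA_j(w_j)$. For large $n$ there are polynomials $Q_n$ of degree $n$ with the following properties.*

(a) $\ell(Q_n)=1-\sum_jb(A_j)/(2n)+O(n^{-2})$.

(b) $|Q_n-H_n|\le C\sum_jd_j^{-3}$ *on $\Gamma$, and* $Q_n^{[j]}\to F_j$.

(c) *If the $j$th model is strict, then $|Q_n|\le1-C^{-1}d_j^{-2}+Cn^{-2}$ on $\Gamma_j$.*

*Proof.* We form a closed contour $\mathcal C$ in the $\Phi$-plane. Near $\omega_j$ it consists of the points $\omega_je^s$ with $\arg s=\pm(\pi/2+\eta)$ and $|s|\le\delta$. From the ends of these segments it follows $|s|=\delta$ to a circle of radius slightly less than 1, and then follows that circle toward the next vertex. For small $\delta$, and a circle close enough to the unit circle, the continuation of $\psi$ maps the regions between $\mathcal C$ and the unit circle into the interior of $B$. On the segments at $\omega_j$, (1.3) and compactness give

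$$|\psi_j(s)|+|z-z_j|\le C\,|z_j+\psi_j(s)-z|\qquad\text{for all }z\in\Gamma. \tag{3.4}$$

Let all $A_j$ be holomorphic for $|w|\ge r/2$. We indent $\mathcal C$ so that $t=ns$ runs along $L_r$ near each $\omega_j$. The polynomial part $\tilde Q_n$ of $H_n$ at infinity is the Cauchy integral of $H_n$ over a large curve, and we move this curve to the indented contour. If $z\in\Gamma$ and $n|\Phi(z)-\omega_j|\ge2r$ for all $j$, the only residue is $H_n(z)$. The joining arcs contribute exponentially small terms.

On the piece at $\omega_j$ we have $\omega_j^{-n}H_n\to e^tA_j(t)$ and $|H_n|\le C|e^t|$. We expand the kernel as in (3.1). By (1.3), (3.4) and dominated convergence this piece contributes

$$-\sum_{l=1}^k\alpha_{l,n}\zeta_j^{-l}+O(d_j^{-3}),\qquad \omega_j^{-n}\alpha_{l,n}\to\alpha_l(A_j). \tag{3.5}$$

For points with bounded $d_j$ we enlarge the indentation at $\omega_j$ so that no residue occurs. This shows $\tilde Q_n^{[j]}=\mathcal TA_j+o(1)$ there. Hence $\|\tilde Q_n\|$ is bounded, and by normality $\tilde Q_n^{[j]}\to\mathcal TA_j$ in $\mathbb C$.

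In particular the Faber polynomials $\Phi_n$, for which all $A_j=1$, are bounded on $B$, and $\Phi_n^{[j]}\to E$. With $n'=[n/(NR)]$ we define the polynomial

$$\rho_{R,n}(z)=\frac1{\zeta_j}\left\{1-\left(\frac{\Phi_{n'}(z)-\Phi_{n'}(z_j)}{\Phi_{n'}'(z_j)(z-z_j)}\right)^{k+1}\right\}.$$

It tends to $\rho_R$ as a function of $\zeta_j$. For $l\le k$ its $l$th power has degree less than $n$, and equals $\zeta_j^{-l}+O(d_j^{-3})$ on the part $|\zeta_j|\ge1$ of $\Gamma$.

For every $j$ we add $\sum\gamma_{l,R,n}\rho_{R,n}^l$ to $\tilde Q_n$, with coefficients chosen so that $\omega_j^{-n}\gamma_{l,R,n}\to\gamma_{l,R}$ and $\sum_R\gamma_{l,R,n}=\alpha_{l,n}$. This cancels the sums in (3.5), so the resulting $Q_n$ satisfies (b). Since $\ell(Q_n)=\prod_jA_j(2n)$, it satisfies (a).

On $\Gamma_j$ the other factors of $H_n$ have modulus $1+O(n^{-2})$, because the numbers $b(A)$ are real. Hence

$$|Q_n|\le|A_j(w_j)|+Cd_j^{-3}+Cn^{-2}\qquad\text{on }\Gamma_j. \tag{3.6}$$

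Moreover $|w_j|^{-2}=(d_j-1)^{-2}-(2n)^{-2}$. So (c) follows from (3.3) when $d_j$ exceeds a suitable constant. For the remaining points it follows from $Q_n^{[j]}\to F_j$. ∎

We abbreviate $\varphi_R(y)=R/(R^2+y^2)$.

LEMMA 3. *For $R\ge1$ there are models $(A_R^0,F_R^0)$ such that $b(A_R^0)$ does not depend on $R$ and*

$$|F_R^0((iy)^\lambda)|\le1-\tfrac18(\varphi_1(y)+\varphi_R(y))\qquad\text{for all real }y.$$

*Proof.* For $K\ge1$ let

$$A_R^0(w)=\frac w{w+K}\cdot\frac{w+R-1}{w+R},\qquad F_R^0=\mathcal TA_R^0+\sum_l\alpha_l(A_R^0)\rho_1^l.$$

We have $1-|A_R^0(iy)|^2\ge\max(\varphi_1,\varphi_R)$, so that $|A_R^0(iy)|\le1-\frac14(\varphi_1+\varphi_R)$. The poles lie on the negative axis, and $|A_R^0(t)|\le C|t|/K$ for $|\arg t|\le\pi/2+\eta$.

We use (3.1) with $r=1$ for $|w|\ge2$, and the contour $L_3$ for $|w|<2$. Together with (3.2) this gives

$$|F_R^0(\zeta)-e^wA_R^0(w)|\le CK^{-1}(1+|w|)^{-3}$$

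on the imaginary axis, with $C$ independent of $K$ and $R$. It remains to fix a large $K$. Then $b(A_R^0)=K+1$. ∎

The main step is to show that nothing is lost by restricting ourselves to strict models.

LEMMA 4. *For every $F\in\mathcal F_\lambda$ there is a sequence of strict models whose numbers $b(A)$ tend to $b(F)$ and whose functions tend to $F$ uniformly on bounded parts of $\partial\Delta$.*

*Proof.* Let $\chi$ be smooth, $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. With $\chi_R(y)=\chi(y/R)$ and $\nu$ from (2.1) we put

$$A_R(w)=1-\int\frac{\chi_R(y)\,d\nu(y)}{w-iy},\qquad e_R(w)=\mathcal TA_R(\zeta)-e^wA_R(w).$$

All $o$-terms refer to $R\to\infty$ and are uniform in the other variables. The proof has three parts.

(I) *The modulus of $A_R$.* For real $v$ write $U=1-S(iv)$ and $\chi=\chi_R(v)$. The boundary values of $A_R$ are continuous and are given by

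$$A_R(iv)=1-\chi U+iJ,\qquad J=\int\frac{\chi_R(y)-\chi_R(v)}{v-y}\,d\nu(y).$$

The integrand is at most $C/(R+|v|)$ in modulus. It differs from its value at $y=0$ by at most $C\min(1,|y|/R)/(R+|v|)$. Hence

$$J=b(F)\,\frac{1-\chi}{v}+\frac{o(1)}{R+|v|}.$$

Since $|S|\le1$ we have $2\operatorname{Re}U\ge|U|^2$, and therefore

$$|A_R(iv)|^2\le1-\chi(1-\chi)|U|^2+2\chi|U||J|+J^2.$$

We insert the expression for $J$ and use $2|U|b(F)/|v|\le|U|^2+b(F)^2/v^2$. Since $\chi=1$ for $|v|\le R$ and $\chi=0$ for $|v|\ge2R$, the result is

$$|A_R(iv)|\le1+o(1)\,\varphi_R(v). \tag{3.7}$$

Thus $A_R$ is a symbol, $b(A_R)\to b(F)$, and $A_R\to S$ boundedly and locally uniformly on the imaginary axis.

(II) *A formula for $e_R$.* Let $E_y=\mathcal T[(t-iy)^{-1}]$, so that $\mathcal TA_R=E-\int\chi_RE_y\,d\nu$. Moving the contour across the pole $iy$ shows that $E_y=O(1/|y|)$ on compact sets. Hence $\mathcal TA_R$ tends to an entire function $F_\infty$.

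Now let $|y|\ge4$ and $\operatorname{Re}w>0$. Using $L_1$ if $|w|\ge2$ and $L_3$ otherwise, we find

$$E_y(\zeta)-\frac{e^w}{w-iy}=e^{iy}h(w,y)+O\!\left(\frac1{|y|(1+|\zeta|)}\right),\qquad h(w,y)=\frac{\lambda(iy)^{\lambda-1}}{(iy)^\lambda-\zeta}.$$

By homogeneity $|(iy)^\lambda-w^\lambda|$ is comparable to $|w-iy|(|w|+|y|)^{\lambda-1}$. Consequently

$$|h(w,y)|\le C/|w-iy|+C/|y|. \tag{3.8}$$

The definitions give

$$e_R(w)-(F_\infty-F)(\zeta)=\int(1-\chi_R(y))\left(E_y(\zeta)-\frac{e^w}{w-iy}\right)d\nu(y).$$

Keeping $R$ fixed and letting $w\to+\infty$, we see that $F_\infty-F\to0$ on the positive axis.

For negative $\zeta',\zeta''$ we may move the contour in $\mathcal TA_R(\zeta')-\mathcal TA_R(\zeta'')$ to the imaginary axis, where the integral converges absolutely. By (I) it tends to the same integral with $e^tA_R(t)$ replaced by $F(t^\lambda)$. By Cauchy's formula in $\Delta$ the latter equals $F(\zeta')-F(\zeta'')$. So $F_\infty-F$ is constant, and hence zero. We obtain

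$$e_R(w)=\int(1-\chi_R(y))\,e^{iy}h(w,y)\,d\nu(y)+o(1/R). \tag{3.9}$$

(III) *The size of $e_R$.* For $|w|\ge6R$ we apply (3.1) with $r=3R$ to the functions $1$ and $(t-iy)^{-1}$, $|y|\le2R$. In the remainder we move the contour to $L_1$, or to $L_3$ if $|y|<2$. Including the residue at $iy$, the remainder is $O((1+|y|)^{q-1}|w|^{-q})$. Since $\nu$ is finite, integration gives

$$e_R(w)=-\sum_{l=1}^k\alpha_l(A_R)\zeta^{-l}+o(1/R)\,(R/|w|)^q,\qquad|w|\ge6R. \tag{3.10}$$

For real $w$ we know $e_R(w)=o(1/R)$ from (3.8) and (3.9). The sum in (3.10) is a polynomial of degree at most $k$ in $R^\lambda/\zeta$, and it is therefore $o(1/R)$ on a fixed interval of this variable. Hence

$$\alpha_l(A_R)=o(R^{\lambda l-1}), \tag{3.11}$$

and $e_R(w)=o(1/R)$ for all $|w|\ge6R$.

To treat the rest of the imaginary axis we use (3.9) for $R$ and for $R/6$. For fixed $v$ the function

$$y\mapsto 1-\chi_R(y)-(1-\chi_R(v))(1-\chi_{R/6}(y))$$

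is bounded by 1, has Lipschitz constant $C/R$, and vanishes at $y=v$ and for $|y|\le R/6$. By (3.8) its product with $h(x+iv,y)$ is at most $C/R$ in modulus. Letting $x\to0$ we obtain

$$e_R(iv)=(1-\chi_R(v))\,e_{R/6}(iv)+o(1/R)=o(1/R), \tag{3.12}$$

because $1-\chi_R(v)\ne0$ only for $|v|\ge R$.

Now $F_R=\mathcal TA_R+\sum_l\alpha_l(A_R)\rho_R^l$ defines a model. By (3.2) and (3.10)–(3.12) it differs from $e^wA_R(w)$ at $w=iv$ by $o(1)\varphi_R(v)$. By (3.7) there are numbers $\varepsilon_R>0$ tending to zero with $|F_R((iv)^\lambda)|\le1+\varepsilon_R\varphi_R(v)$. By Lemma 3 the models

$$(1-8\varepsilon_R)(A_R,F_R)+8\varepsilon_R(A_R^0,F_R^0)$$

are strict for large $R$, and they have the required limits. ∎

## 4. CONVERGENCE BEHAVIOR AT CORNERS

In this section $\Gamma$ has no cusps.

THEOREM 1. *If $0<\lambda_j<2$ for all $j$, then*

$$\lim_{n\to\infty}n(W_n-1)=\sum_{j=1}^mc(\lambda_j).$$

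*Moreover, uniformly on closed subsets of the exterior of $B$,*

$$\frac{T_n(z)}{(\operatorname{cap}B)^n\,\Phi(z)^n}=1-\frac2n\sum_{j=1}^m\frac{c(\lambda_j)\,\omega_j}{\Phi(z)-\omega_j}+o(1/n). \tag{4.1}$$

*Proof.* For any choice of strict models, Lemma 2 gives

$$\limsup n(W_n-1)\le\tfrac12\sum_jb(A_j).$$

Strict models exist by Lemma 3, so $\sigma_n(\Gamma)$ is bounded. Lemma 1 now shows that $\mathcal F_{\lambda_j}$ is not empty. This holds for every $\lambda$, since $B$ may be a circular sector.

By Lemma 4 the upper limit is at most $\sum c(\lambda_j)$. By Lemma 1 we have $\liminf\sigma_n(I)\ge c(\lambda_j)$ for each neighborhood $I$ of $z_j$. This proves the first assertion, and also that $\sigma_n$ tends weakly to $\sum c(\lambda_j)\delta_{z_j}$. Inserting this in (2.3) and multiplying by $W_n$ gives (4.1). ∎

THEOREM 2. *For $0<\lambda<2$ the infimum in (2.2) is attained by exactly one function $F_\lambda$. If $\Gamma$ has no cusps, then at every corner*

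$$\frac{T_n(z_j+a_jn^{-\lambda_j}\zeta)}{\omega_j^n\,\|T_n\|}\to F_{\lambda_j}(\zeta)$$

*locally uniformly in $\mathbb C$.*

*Proof.* Write $\lambda=\lambda_j$, and let $P_n^{[j]}\to G$ along a subsequence. By Lemma 1 and the weak convergence of $\sigma_n$, the function $G$ is extremal. It suffices to show that every extremal $F$ equals $G$. For $\lambda=1$ both are $e^\zeta$, so let $\lambda\ne1$. We pass to further subsequences without comment.

We use Kolmogorov's criterion in its dual form [12]: there is a nonzero positive measure $\mu_n$ on the extreme points of $T_n$ such that $\int Q\overline{P_n}\,d\mu_n=0$ for all polynomials $Q$ of degree less than $n$. We normalize it to have mass $n$. For $\deg Q\le n$ it follows that

$$\int|Q-P_n|^2d\mu_n+\int(1-|Q|^2)\,d\mu_n=2n\,(1-W_n\operatorname{Re}\ell(Q)). \tag{4.2}$$

(I) *The limit measure.* We insert in (4.2) the polynomials of Lemma 2 which belong to the models of Lemma 3. The upper limit of the right side is bounded independently of $R$.

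For $R=1$ we obtain $\int d_j^{-2}d\mu_n\le C$. In the variable $\zeta=\zeta_j$ the measures $\mu_n$ therefore tend vaguely to a measure $\mu$ on $\partial\Delta$, and functions which are $O(d_j^{-3})$ are uniformly integrable. For general $R$ we obtain $\int(1-|F_R^0|^2)\,d\mu\le C$. Hence

$$\mu\{|\zeta|\le R^\lambda\}\le CR,\qquad R\ge1. \tag{4.3}$$

Next we take a model with $A_j=1$ at $z_j$. At the other corners we take strict models whose numbers $b(A)$ exceed the extremal values by less than $c(\lambda)$ in total. The limit of the right side of (4.2) is then at most $-c(\lambda)$. On the other hand $|Q_n|^2\le1+Cd_j^{-3}+Cn^{-2}$ on $\Gamma$, by (3.6) and Lemma 2(c). Thus $\liminf\int d_j^{-3}d\mu_n>0$, and so $\mu\ne0$.

(II) *Cauchy transforms.* From now on all polynomials are rescaled at $z_j$, and we omit the superscript. Put

$$U_n(\zeta)=\int\frac{\overline{P_n(t)}\,d\mu_n(t)}{\zeta-t},\qquad V_n(\zeta)=\int\frac{d\mu_n(t)}{\zeta-t}.$$

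Orthogonality, applied to $(Q(\zeta)-Q(t))/(\zeta-t)$, gives

$$Q(\zeta)U_n(\zeta)=\int\frac{Q(t)\overline{P_n(t)}\,d\mu_n(t)}{\zeta-t},\qquad\deg Q\le n. \tag{4.4}$$

In particular $P_nU_n=V_n$. For $X\ge1$ the kernel $1/(\zeta-t)$ differs from

$$\left(\frac{\zeta-X}{t-X}\right)^k\frac1{\zeta-t} \tag{4.5}$$

by a polynomial in $\zeta$ of degree less than $k$. We take $X=1$ and use (I). Up to such polynomials, $U_n$ and $V_n$ then converge off $\partial\Delta$.

The polynomials remain bounded. Otherwise, after normalization, we would obtain $Gp_1=p_2$ with polynomials $p_1,p_2$ not both zero, although $G$ is transcendental. So we may assume that

$$U_n\to U,\qquad V_n\to V,\qquad GU=V\quad\text{off }\partial\Delta. \tag{4.6}$$

Now take $X=R^\lambda$ in (4.5). By (4.3) there are polynomials $p_1,p_2$ of degree less than $k$, depending on $X$, such that

$$U=p_1+O(R/X),\qquad V=p_2+O(R/X)\qquad\text{on }[X,2X]\cup[-2X,-X].$$

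On the negative interval $|V|\le|U|$. On the positive interval $|U|\le2e^{-R}|V|$ for large $R$. For polynomials of degree less than $k$ the maximum norms on the two intervals are equivalent, uniformly in $X$. It follows that $p_1$ and $p_2$ are $O(R/X)$ there, so that

$$V(X)=O(R/X). \tag{4.7}$$

(III) *Comparison of $F$ and $G$.* By Lemmas 2 and 4 and a diagonal choice there are polynomials $Q_n$ which tend to $F$ at $z_j$ and satisfy $\|Q_n\|\le1+o(1/n)$ and $W_n\ell(Q_n)=1+o(1/n)$. Then (4.2) gives $\int|Q_n-P_n|^2d\mu_n\to0$. Hence $D=F-G$ vanishes on the support of $\mu$.

We apply (4.4) to $Q_n-P_n$ and use the kernel (4.5) with $X=1$. Schwarz' inequality shows that $DU$ is a polynomial. Since $b(F)=b(G)$, we have $D(X)/G(X)=o(1/R)$. By (4.7), $DU=VD/G$ tends to zero on the positive axis. Thus $DU=0$.

If $D\neq0$, then $\mu$ is discrete. Since $\mu\neq0$, the function $V$ then has a pole, so $U\ne0$. This contradicts $DU=0$. ∎

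COROLLARY. *For $\lambda\ne1$ the set $\{\zeta\in\partial\Delta:|F_\lambda(\zeta)|=1\}$ is infinite and has no finite accumulation point. If $\Gamma$ has no cusps and $\lambda_j=\lambda$, this set contains every finite limit of extreme points of $T_n$, written in the variable $\zeta_j$.*

*Proof.* The last statement follows from Theorem 2. If the set had a finite accumulation point, then $|F_\lambda|=1$ on a whole line. By reflection $F_\lambda$ would have no zeros, so $F_\lambda=e^p$ with a polynomial $p$. This is incompatible with $\log F_\lambda(x^\lambda)=x-2c(\lambda)/x+o(1/x)$ and $c(\lambda)>0$. Finally, the set contains the support of $\mu$. If it were finite, $U$ and $V$ would be nonzero rational functions, and $F_\lambda$ would be rational by (4.6). ∎

## 5. THE SIZE OF THE CONSTANTS

We construct a member of $\mathcal F_\lambda$ from a linear differential system with a power coefficient. The rotation symmetry used below is familiar from the theory of spectral determinants [4, 15]. On the edge of the sector the system becomes a two-level model of the type studied in [7].

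THEOREM 3. *For $1<\lambda<2$ we have $c(\lambda)\le\pi/(12|\sin(2\pi/\lambda)|)$.*

*Proof.* Let $M=\lambda/(2-\lambda)>1$. For $\operatorname{Re}\sigma>0$ and $u\in\mathbb C$ we consider on $t\ge0$ the problem

$$f'=-ug,\qquad g'=2\sigma t^Mg-uf,\qquad (f,g)\to(1,0)\quad(t\to\infty). \tag{5.1}$$

We solve it through the equations

$$f(t)=1+u\int_t^\infty g(s)\,ds,\qquad g(t)=u\int_t^\infty e^{2\sigma(t^{M+1}-s^{M+1})/(M+1)}f(s)\,ds.$$

The integral of the modulus of the last kernel is $O((1+t)^{-M})$, which is integrable. Hence successive approximation converges, and the solution is holomorphic in $(\sigma,u)$. The function $f$ is even in $u$, and $g$ is odd. For $\sigma=1$ we can therefore write

$$f(0)^2+g(0)^2=\mathcal D(u^2),$$

where $\mathcal D$ is entire and has nonnegative Taylor coefficients.

(I) *The bound on $\Delta$.* For $\sigma>0$ a change of scale in $t$ shows that $f(0)^2+g(0)^2=\mathcal D(u^2\sigma^{-2/(M+1)})$. By analyticity this holds for $\operatorname{Re}\sigma>0$. If $u$ is imaginary, then

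$$(|f|^2+|g|^2)'=4\operatorname{Re}\sigma\cdot t^M|g|^2\ge0,$$

so that $|f(0)|^2+|g(0)|^2\le1$. Thus $|\mathcal D(\zeta)|\le1$ for $|\arg(-\zeta)|\le\pi/(M+1)$. This sector is $\Delta$.

(II) *Growth on the positive axis.* Let $\sigma=1$ and $u>0$, so that $f,g>0$. We put

$$t=u^{1/M}s,\qquad\Theta=u^{2/\lambda},\qquad\Omega=(1+s^{2M})^{1/2},\qquad\delta=2\arctan(g/f)-\operatorname{arccot}s^M.$$

In polar coordinates (5.1) yields

$$\frac{d\delta}{ds}=2\Omega\,(\Theta\sin\delta-\phi),\qquad\phi=-\frac{Ms^{M-1}}{2\Omega^3}, \tag{5.2}$$

$$\log\mathcal D(u^2)=2\Theta\int_0^\infty(\Omega\cos\delta-s^M)\,ds. \tag{5.3}$$

Let $\phi^*(s)=\sup_{s'\ge s}|\phi(s')|$ and $\Theta>\phi^*(0)$. Then $|\delta(s)|\le\arcsin(\phi^*(s)/\Theta)$. Otherwise $|\delta|$, which tends to zero at infinity, would have to decrease through a slightly larger level, and (5.2) forbids this.

In particular $\sin\delta/\delta\to1$ uniformly as $\Theta\to\infty$. Variation of constants gives

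$$\Theta\delta(s)=\int_s^\infty2\Theta\,\Omega(s')\phi(s')\exp\left(-2\Theta\int_s^{s'}\Omega\,\frac{\sin\delta}\delta\right)ds'\ \to\ \phi(s).$$

Since $\Omega\phi^{*2}$ is integrable, dominated convergence in (5.3) gives

$$\log\mathcal D(u^2)=c_0\Theta-c_1/\Theta+o(1/\Theta).$$

With $\beta=1/(2M)$ the constants are the beta integrals

$$c_0=2\int_0^\infty(\Omega-s^M)\,ds=\frac{2\beta\,\Gamma(\beta)\Gamma(-\frac12-\beta)}{\Gamma(-\frac12)},$$

$$c_1=\int_0^\infty\Omega\phi^2\,ds=\frac{M^2\beta\,\Gamma(1-\beta)\Gamma(\frac32+\beta)}{4\,\Gamma(\frac52)}.$$

By the reflection formula $c_0c_1=\pi/(6\sin(\pi/M))=\pi/(6|\sin(2\pi/\lambda)|)$.

Now let $F(\zeta)=\mathcal D(c_0^{-\lambda}\zeta)$. Then $S(x)=1-c_0c_1/x+o(1/x)$, and $|F(w^\lambda)|\le F(|w|^\lambda)\le Ce^{|w|}$. The Phragmén–Lindelöf principle, applied in both quadrants and then in the half-plane, gives $|S|\le1$. So $F\in\mathcal F_\lambda$ and $b(F)=c_0c_1$. ∎

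Lower bounds for thin parts of $B$ come from the following inequality for a strip.

LEMMA 5. *Let $0\le h\le h_0$, and let $f$ be entire with $|f(\xi)|\le\exp\max(0,|\operatorname{Re}\xi|-h)$. Then*

$$2x-\log|f(x+h)f(-x-h)|\ge2\log(1+e^{-2h})-\varepsilon(x),$$

*where $\varepsilon(x)$ depends only on $x$ and $h_0$, and tends to zero as $x\to+\infty$.*

*Proof.* Put $X=x+h$, and for real $\vartheta$ let

$$K(\xi)=\frac1{\cosh(\xi-h-i\vartheta)}+\frac1{\cosh(\xi+h-i\vartheta)}.$$

The poles of $K$ lie on the two lines $\operatorname{Re}\xi=\pm h$, with spacing $\pi$, and each term has residues of modulus 1. Away from these poles $fK$ is bounded. So the residues of $f(\xi)K(\xi)\,2X/(X^2-\xi^2)$ have sum zero, and

$$|f(X)K(X)-f(-X)K(-X)|\le2\sum_{l\in\mathbb Z}\frac{2X}{X^2-h^2+(\vartheta+\pi/2+l\pi)^2}=4+o(1).$$

Also $K(\pm X)=4\cosh h\cdot e^{-X\pm i\vartheta}(1+o(1))$. A suitable choice of $\vartheta$ therefore gives

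$$e^{-x}(|f(X)|+|f(-X)|)\le\frac2{1+e^{-2h}}+o(1).$$

The inequality between the arithmetic and geometric means completes the proof. ∎

THEOREM 4. *As $\lambda\to2$ we have $c(\lambda)\,|\sin(2\pi/\lambda)|\to\pi/12$.*

*Proof.* Let $S$ belong to $F_\lambda$, and put $u=-\log|S|$ and $\beta=2\pi/\lambda-\pi$. The function $u$ is nonnegative and superharmonic. So $u(X)$ is at least its Poisson integral over the line $\operatorname{Re}w=x<X$. Multiplying by $X$ and letting $X\to\infty$ we get

$$2c(\lambda)\ge\frac1\pi\int_0^\infty\big(u(x+iy)+u(x-iy)\big)\,dy.$$

Fix $t>0$ and put $y=t/\beta$, $h=t/2$. We consider $f_\lambda(\xi)=F_\lambda(w^\lambda)$, where $w=iy+\xi-h$ and $\arg w$ is near $\pi/2$. The same point $w^\lambda$ is represented by

$$w^*=e^{-2\pi i/\lambda}w=-iy-\xi-h+o(1)\qquad(\lambda\to2).$$

It lies in $\Delta$ unless $w$ or $w^*$ has positive real part. Hence the $f_\lambda$ are locally bounded, and their limits satisfy the hypothesis of Lemma 5. For $t\le t_0$ we obtain

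$$\liminf_{\lambda\to2}\big(u(x+iy)+u(x-iy)\big)\ge2\log(1+e^{-t})-\varepsilon(x).$$

We apply Fatou's lemma on $0<t<t_0$, and let first $x$ and then $t_0$ tend to infinity. This gives

$$\liminf_{\lambda\to2}\beta\,c(\lambda)\ge\frac1\pi\int_0^\infty\log(1+e^{-t})\,dt=\frac\pi{12}.$$

Theorem 3 supplies the opposite inequality. ∎

## 6. OUTWARD CUSPS

Let $z_j$ be a cusp and $v(s)=(\psi_j(s)/a_j)^{1/2}\sim s$. In the $v$-plane one side and the negative of the other are distinct analytic arcs which are tangent at 0. Their distance is therefore asymptotic to $\kappa_j|v|^{p_j}$, with $\kappa_j>0$ and an integer $p_j\ge2$. We call $p_j$ the *order* of the cusp. Equivalently, the width of $B$ at distance $\varrho$ from $z_j$ is asymptotic to

$$2\kappa_j\,|a_j|^{(1-p_j)/2}\varrho^{(p_j+1)/2}.$$

THEOREM 5. *Let $\Gamma$ have at least one cusp and any finite number of corners, and let $p$ be the largest order of a cusp. Then*

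$$\lim_{n\to\infty}n^{1/p}(W_n-1)=\frac{\Gamma(1+1/p)}\pi\left(\sum_{l=1}^\infty\frac{(-1)^{l-1}}{l^{1+1/p}}\right)\sum_{p_j=p}\kappa_j^{-1/p}. \tag{6.1}$$

*Proof.* Put

$$I_j=\frac1{2\pi}\int_{-\infty}^\infty\log\left(1+e^{-\kappa_j|t|^{p_j}}\right)dt.$$

Expanding the logarithm shows that the right side of (6.1) is $\sum_{p_j=p}I_j$.

For small $s$ with argument near $\pm\pi/2$ we define $s^*$ by $v(s^*)=-v(s)$. Then $\psi_j(s^*)=\psi_j(s)$, and $ds^*/ds\to-1$ as $s\to0$. Since $v$ is univalent, $z_j+\psi_j(s)$ lies in $B$ unless $s$ or $s^*$ has positive real part. For real $\theta\neq0$ we write

$$(i\theta)^*=-\tau(\theta)-i\tilde\theta.$$

Here $\tau>0$, because $\psi$ is injective on and outside the unit circle. As $\theta\to0$ we have $\tau(\theta)\sim\kappa_j|\theta|^{p_j}$ and $d\tilde\theta/d\theta\to1$.

(I) *Lower bound.* The function $u_n=-\log|P_n/\Phi^n|$ is nonnegative and superharmonic outside $B$. So $\log W_n=u_n(\infty)$ is at least its mean over $|\Phi|=e^{x/n}$.

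Let $p_j=p$, fix $t>0$, and put $\theta=tn^{-1/p}$ and $2h=\kappa_jt^p$. For $s=i\theta+(\xi-h)/n$ we have

$$s^*=-i\tilde\theta-(\xi+h+o(1))/n.$$

Hence the functions $\xi\mapsto P_n(z_j+\psi_j(s))$ are locally bounded, and their limits satisfy the hypothesis of Lemma 5. The sum of the values of $u_n$ at $s=x/n+i\theta$ and at $s=x/n-i\tilde\theta$ therefore has lower limit at least $2\log(1+e^{-\kappa_jt^p})-\varepsilon(x)$. We integrate over $0<t<t_0$, use Fatou's lemma, and let first $x$ and then $t_0$ tend to infinity. The result is

$$\liminf n^{1/p}\log W_n\ge\sum_{p_j=p}I_j.$$

(II) *Upper bound.* As on an arc [16, 3], a weighted Faber polynomial receives one contribution from each side of a cusp. We choose the weight accordingly.

Fix $\varepsilon>0$ and write $G_j(t)=1+\exp(-\kappa_j|t|^{p_j})$. The function $(1+t^2)(G_j^2-1)+2\varepsilon$ is continuous on $\mathbb R\cup\{\infty\}$, so it can be approximated within $\varepsilon$ by a real rational function. Spectral factorization then gives a rational function $Y_j$, with all zeros and poles in the open left half-plane and $Y_j(\infty)=1$, such that

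$$G_j(t)^2+\frac\varepsilon{1+t^2}\le|Y_j(it)|^{-2}\le G_j(t)^2+\frac{3\varepsilon}{1+t^2}. \tag{6.2}$$

By Poisson's formula $-\log|Y_j(X)|\le(2I_j+2\varepsilon)/X$ for $X>0$. We decrease $\eta$ so that no $Y_j$ has a pole in $|\arg s|\le\pi/2+2\eta$. Let $Q_n$ be the polynomial part of

$$H_n=\Phi^n\prod_{j=1}^m\left(\frac{w_j}{w_j+n^{1/3}}\right)^2\ \prod_{\text{cusps}}Y_j(n^{1/p_j-1}w_j).$$

Since $w_j(\infty)=2n$, we have

$$-\log|\ell(Q_n)|\le\sum_{\text{cusps}}(I_j+\varepsilon)n^{-1/p_j}+O(n^{-2/3}). \tag{6.3}$$

We move the Cauchy integral for $Q_n$ to the contour $\mathcal C$ of Lemma 2, without indentations. Inequality (3.4) also holds at cusps, because the images of the two segments make the angle $2\eta$ with $\Gamma$. On the segments $|H_n|\le Cn^{-2/3}|ns|^2|e^{ns}|$, and the Cauchy kernel is at most $C|ds|/|s|$. So they contribute $O(n^{-2/3})$.

The rest of the contour contributes an exponentially small term. (If $s^*$ is close to $|s|=\delta$, we change $\delta$ slightly.) Thus on $\Gamma$

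$$Q_n=H_n(s)+H_n(s^*)+O(n^{-2/3}),$$

where the second term is present only in a small fixed neighborhood of each cusp. Outside these neighborhoods we use $|H_n|\le1$.

Near a cusp put $s=i\theta$ and $t=n^{1/p_j}\theta$. For $|t|\ge t_0$, (6.2) gives

$$|H_n(s)|+|H_n(s^*)|\le1-C^{-1}(1+t^2)^{-1}+C\exp(-\tfrac12\kappa_j|t|^{p_j}),$$

which is at most 1 if $t_0$ is large. For $|t|\le t_0$ the argument of $s^*$ tends to $\pm\pi/2$ uniformly, so the factors $w_j/(w_j+n^{1/3})$ have modulus at most $1+o(1)$ at $s^*$. The sum is then at most $|Y_j(it)|G_j(t)+o(1)$, which is less than 1 for large $n$.

Hence $\|Q_n\|\le1+O(n^{-2/3})$. Since $p\ge2$ and $\varepsilon$ is arbitrary, (6.3) completes the proof. ∎

For the hypocycloid with $m\ge3$ cusps, $\psi(w)=w+w^{1-m}/(m-1)$, one finds $p=2$ and $\kappa_j=(m-2)/3$. With Riemann's zeta function, (6.1) becomes

$$\lim_{n\to\infty}\sqrt n\,(W_n-1)=\frac m2\sqrt{\frac3{\pi(m-2)}}\,\left(1-\frac1{\sqrt2}\right)\zeta(3/2). \tag{6.4}$$

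## 7. NUMERICAL RESULTS

We compare the theorems with published computations. The entries below are derived from the norms in [10, Tables II and III] and [13, Tables 1–3]. None of the proofs depends on them.

(a) *Corners.* By Theorems 1 and 3, $n\log W_n$ has the same limit $4c(3/2)$ for every rectangle, and this limit is at most $2\pi/(3\sqrt3)=1.2092\ldots$. The agreement between the square and the rectangle is already visible in Opfer's tables.

TABLE I. Computed Norms and the Upper Bound (1.2) for the Limit

| Region | Source | $n$ | $n\log W_n$ | Bound for the limit |
|---|---|---|---|---|
| Square | [10] | 16 | 1.21 | 1.209 |
| Rectangle with side ratio 2 | [10] | 10 | 1.22 | 1.209 |
| Square | [13] | 50 | 1.21 | 1.209 |
| Lune with two right angles | [13] | 45 | 0.60 | 0.605 |
| Equilateral triangle | [13] | 50 | 1.34 | 1.336 |
| Regular pentagon | [13] | 50 | 1.34 | 1.343 |
| Regular hexagon | [13] | 120 | 1.55 | 1.571 |

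The bound is thus close to the computed values at these angles. We do not claim equality in (1.2), and the last row suggests that the inequality can be strict.

(b) *Extreme points.* On the square let $\theta_n$ be the difference in $\arg\Phi$ between a corner and the nearest extreme point on an adjoining side. Table I of [10] gives $n\theta_n\approx3.8$ for each of $n=12,16,20$. This is the scaling described in the Corollary.

(c) *Cusps.* Table II compares (6.4) with the values in [13].

TABLE II. Hypocycloids with $m$ Cusps

| $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\sqrt n\log W_n$ for $n=50$ | 1.120 | 1.065 | 1.094 | 1.146 |
| Limit (6.4) | 1.122 | 1.057 | 1.079 | 1.122 |
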